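# Polynomial Kernel Classification Adapts to the Intrinsic Dimension of Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional data often lie on a manifold of much smaller dimension, and a learning algorithm should pay only for the smaller one. Fast polynomial kernel classification (FPC) minimizes the hinge loss, without regularization, over polynomials of degree $s$ in $d$ variables. On a typical $k$-dimensional manifold this space keeps its full dimension, of order $s^d$, while classical approximation theory grants it only the resolution $1/s$. We prove that its true resolution is $s^{-d/k}$, up to logarithms. Almost surely, after an arbitrarily small Gaussian deformation of any compact real-analytic manifold, every polynomial of degree $s^{d/k}/\log^A s$ agrees on the manifold with a polynomial of degree $s$, up to an exponentially small error. The exponent $d/k$ is sharp. Consequently, FPC attains the minimax classification rate of dimension $k$, up to logarithms. With fewer centers, drawn independently of the data, the same rate holds on every compact real-analytic manifold, also for a Gaussian kernel of fixed width.

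## I. Introduction

Images, physical measurements and financial records come with hundreds or thousands of attributes. Nonparametric learning rates deteriorate so quickly with the number of attributes that they say little about such data, however large the sample. The usual explanation of practical success is that the attributes are governed by a few latent variables. This explanation has been made rigorous for methods with a shrinking bandwidth, such as local polynomial regression [5] and Gaussian kernel machines [6], [7].

Polynomial kernels have no bandwidth. Zeng, Wu, Lin and Zhou [1] observed that their degree alone controls the capacity, removed the margin constraint from the support vector machine (SVM), and obtained the FPC algorithm. They report good results with small degrees on data with up to 5000 attributes. Their learning rate, like the earlier rates for polynomial kernels [2]–[4], depends on the ambient dimension $d$. Their theory does not cover the reduced sets of centers used in high dimension, and they leave other kernels, including the Gaussian, as an open direction.

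This paper shows that unregularized polynomial learning adapts to the intrinsic dimension. The reason is an approximation phenomenon that we call *degree collapse*. On a generic analytic manifold of dimension $k$, polynomials of degree $s$ do the work of polynomials of degree nearly $s^{d/k}$ (Theorem 1). On a generic curve in $\mathbb R^{10}$, for example, they approximate all Lipschitz functions at the rate $s^{-10}$, up to logarithms. A second result treats reduced sets of centers and the Gaussian kernel (Theorem 2). Both lead to nearly minimax learning rates in which $k$ replaces $d$ (Theorem 3).

Section II describes the obstacle and our approach. Section III states the approximation theorems and discusses related works. Section IV derives the learning rates, and Section V concludes. The proofs are in the appendices.

## II. Motivation and Roadmap

### A. Motivations

Let $X\subset\mathbb R^d$ be a closed cube and $D=\{(x_i,y_i)\}_{i=1}^m\subset X\times\{-1,1\}$ a sample. Given a kernel $K$ and centers $\eta_1,\dots,\eta_n$, FPC computes

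$$f_D\in\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m(1-y_if(x_i))_+,\qquad \mathcal H=\operatorname{span}\{K(\eta_j,\cdot)\}_{j=1}^n. \tag{1}$$

For $K_s(x,x')=(1+x\cdot x')^s$ and almost every choice of $n=\binom{s+d}{d}$ centers, $\mathcal H$ is the space $\mathcal P_s^d$ of polynomials of degree at most $s$ [1], [4].

Suppose that the inputs lie on a $k$-dimensional manifold $M\subset X$. If $M$ is algebraic, the restriction of $\mathcal P_s^d$ to $M$ has dimension $O(s^k)$, and the sample error drops accordingly. A typical manifold, however, satisfies no polynomial equation. Then (1) fits about $s^d$ free parameters, and no penalty suppresses any of them. FPC can reach the rate of dimension $k$ through a bias–variance balance only if nearly all these parameters help to approximate smooth functions on $M$.

### B. Feature spaces on a manifold

Write $\|\cdot\|_Y$ for the supremum norm on $Y$. We measure the expressivity of a feature space as follows.

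**Definition 1.** A linear space $\mathcal H$ *reproduces degree $N$ on $M$* if for every $p\in\mathcal P_N^d$ there is $f\in\mathcal H$ with

$$\|p-f\|_M\le e^{-N}\|p\|_X.$$

Such a space inherits on $M$ the classical approximation rates of $\mathcal P_N^d$. The next proposition, proved in Appendix D, limits what is possible.

**Proposition 1.** *Let $M$ be a compact $k$-dimensional $C^1$ submanifold. If $\mathcal H$ reproduces degree $N$ on $M$, then $\dim(\mathcal H|_M)\ge cN^k$, where $c>0$ depends only on $M$ and $X$.*

Thus $\mathcal P_s^d$ reproduces at most degree $Cs^{d/k}$. If $M$ contains a circle, the proposition applied to that circle lowers the bound to $Cs$. Some genericity is therefore necessary for any gain.

### C. Roadmap

On the curve $t\mapsto(t,t^s,\dots,t^{s^{d-1}})$, the monomials of degree below $s$ in each variable give all powers of $t$ below $s^d$. This curve is tailored to a single $s$. We need one manifold that behaves similarly for all $s$.

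The required structure appears in the complex domain. A random analytic parametrization extends to a complex neighborhood and blows up at its boundary. The part at distance at least $1/\Delta$ from that boundary is mapped onto about $\Delta^k$ nearly independent sheets, each of complex codimension $d-k$. A ball of relative radius $r$ meets about $\Delta^kr^{2(d-k)}$ of them.

Polynomials of degree $s$ distinguish complex points at relative distance $s^{-1/2}$, so they can treat the sheets separately while $\Delta^k\le s^{d-k}$. Within each sheet they gain another factor $s$. This suggests the resolution $1/(s\Delta)=s^{-d/k}$. Appendix A makes the count rigorous by constructing a plurisubharmonic weight with a deep well along $M$ and solving a $\bar\partial$-equation.

## III. Degree Collapse

### A. The full polynomial space

Let $M_0\subset\mathbb R^d$ be a compact real-analytic submanifold without boundary, of dimension $1\le k<d$. Let $G=(G_1,\dots,G_d)$ consist of independent centered Gaussian fields on $\mathbb R^d$ with the rational quadratic covariance

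$$\mathbf E\,G_i(x)G_i(x')=\Big(1+\frac{|x-x'|^2}{4\gamma^2}\Big)^{-L}.$$

For $\varepsilon>0$, set

$$g(x)=x+\varepsilon G(x),\qquad M=g(M_0). \tag{2}$$

The map $g$ embeds $M_0$ with probability tending to one as $\varepsilon\to0$.

**Theorem 1.** *There is $\gamma_0=\gamma_0(M_0)>0$ with the following property. Let $0<\gamma\le\gamma_0$, $L>k/(d-k)$ and $\varepsilon>0$. Almost surely on the event that $g$ embeds $M_0$, for every cube $X\supset M$ and all sufficiently large $s$, the space $\mathcal P_s^d$ reproduces degree*

$$N=\big\lfloor s^{d/k}/\log^As\big\rfloor$$

*on $M$. The exponent $A$ depends only on $d$ and $L$.*

The proof is in Appendix A. By Proposition 1, the power $d/k$ cannot be increased. Extending a Hölder function from $M$ to $X$ and applying Jackson's theorem on $X$ gives the following.

**Corollary 1.** *For $M$ as in Theorem 1, every $b>0$, all large $s$ and all $f\in C^b(M)$,*

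$$\min_{P\in\mathcal P_s^d}\|f-P\|_M\le C\,s^{-bd/k}(\log s)^{Ab}\,\|f\|_{C^b(M)}.$$

With $n=\dim\mathcal P_s^d$, this is $n^{-b/k}$ up to logarithms, the order of the Kolmogorov width. So the ambient polynomials, chosen without knowledge of $M$, are nearly as good as the best $n$-dimensional space designed for $M$.

The absence of regularization matters here. Suppose that $P$ is bounded on $M$ and has size $H\ge2$ on a fixed complex neighborhood. The two-constants theorem bounds its tangential derivatives by $O(\log H)$. A polynomial that resolves the scale $1/N$ on $M$ must therefore have size $e^{cN}$ nearby. The margin constraint of SVM penalizes exactly these polynomials.

### B. Fewer centers and the Gaussian kernel

When $n$ is tuned separately, random centers can replace the randomness of the manifold.

**Theorem 2.** *Let $M\subset X$ be a finite union of real-analytic images of $[-1,1]^k$, where $1\le k\le d$. Let $\eta_1,\dots,\eta_n$ be independent and uniform on $X$. For $N\ge C$, the space $\mathcal H$ in (1) reproduces degree $N$ on $M$ with probability at least $1-e^{-cn}$ in each of these cases:*

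*(a) $K=K_N$ and $n\ge CN^k$;*

*(b) $K(x,x')=\exp(-|x-x'|^2/w^2)$ with a fixed $w>0$, and $n\ge C(N\log N)^k$.*

*The constants $c,C>0$ depend only on $M$, $X$ and $w$.*

The proof is in Appendix B. The theorem covers every compact real-analytic submanifold, and $X$ itself. The centers follow the data-independent scheme recommended in [1] and need not lie near $M$. Part (b) extends FPC to the Gaussian kernel, with $n$ as its only parameter.

### C. Related works

Adaptation to the intrinsic dimension is known for local methods [5] and for regularized Gaussian kernel methods with shrinking width [6], [7]. Recent developments include bounds for balls of reproducing kernel Hilbert spaces [8] and the manifold-index model [9]. These results limit the effective number of parameters by localization or by a norm constraint. Theorem 1 keeps all $\binom{s+d}{d}$ parameters and reduces the approximation error instead.

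The closest mathematical work concerns polynomial inequalities on transcendental sets. A tangential Markov inequality with exponent one characterizes algebraic manifolds [10]. Bounds on how small or how oscillatory a polynomial can be are known for exponential curves and for graphs of certain entire functions [11], [12]. Such results concern extremal polynomials, whereas Theorem 1 represents *every* target up to nearly the frequency allowed by the dimension count. We know of no earlier theorem of this kind for generic manifolds.

Our weight is a variant of Skoda's potential of an analytic set [13]. Truncated potentials, combined with Hörmander's estimate [14], are an established tool for interpolation from well-separated sets [15]. We add a regularization that varies exponentially along the set, and a probabilistic bound on the crowding of its sheets.

Theorem 2 is related to the analyses of Nyström and random features [17], [18], which use a regularization parameter. A fixed Gaussian kernel approximates finitely smooth functions poorly under a norm constraint [19]. Without that constraint, specially placed smooth units are known to give optimal rates in the ambient dimension [20].

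## IV. Generalization Error Analysis

Let the sample be drawn independently from a distribution $\rho$ whose marginal $\rho_X$ is supported on $M$. No density is assumed. Write $\xi(x)=\mathbf P[y=1\mid x]$, let $f_c=\operatorname{sgn}(2\xi-1)$ be the Bayes rule with $\operatorname{sgn}0=1$, and let $\mathcal R$ denote the misclassification error.

**Definition 2** ([21]). The distribution has *Tsybakov noise exponent* $q\in[0,\infty)$ if

$$\rho_X(|2\xi-1|\le t)\le c_qt^q\qquad\text{for all }t>0. \tag{3}$$

Put $M_\pm=\{x\in M:\pm(2\xi(x)-1)>0\}$. Let $\tau_x=\operatorname{dist}(x,M_\mp)$ for $x\in M_\pm$, and $\tau_x=0$ otherwise.

**Definition 3** (cf. [7], [22]). The distribution has *geometric noise exponent* $\beta>0$ if

$$\int_{\tau_x<t}|2\xi-1|\,d\rho_X\le c_\beta t^\beta\qquad\text{for all }t>0. \tag{4}$$

The geometric noise condition of [1] with exponent $\alpha$ implies (4) with $\beta=d\alpha$.

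**Theorem 3.** *Assume (3) and (4), and put*

$$\theta^*=\frac{q+1}{\beta(q+2)+k(q+1)}.$$

*Let $f_D$ be any minimizer in (1), in one of these settings:*

*(a) $M$ satisfies the conclusion of Theorem 1, and $\mathcal H=\mathcal P_s^d$ with $s=\lceil m^{k\theta^*/d}\rceil$;*

*(b) $M$ and the centers are as in Theorem 2, $K=K_s$, $s=\lceil m^{\theta^*}\rceil$ and $n=\lceil s^k\log s\rceil$;*

*(c) $M$ and the centers are as in Theorem 2, $K$ is a Gaussian kernel of fixed width, and $n=\lceil m^{k\theta^*}\rceil$.*

*Then, for all large $m$ and $0<\delta<1$, with confidence $1-\delta$ in (a) and $1-\delta-e^{-cn}$ in (b) and (c),*

$$\mathcal R(\operatorname{sgn}f_D)-\mathcal R(f_c)\le C\,m^{-\beta\theta^*}(\log m)^{C}\log\frac2\delta,$$

*where $C$ is independent of $m$ and $\delta$.*

The proof is in Appendix C. A standard Assouad argument, included in Appendix D, shows that the exponent is optimal.

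**Proposition 2.** *Let $M$ be a compact $k$-dimensional $C^1$ submanifold, and let $c_q,c_\beta$ be large enough. For all large $m$, every learning rule has expected excess error at least $cm^{-\beta\theta^*}$ for some $\rho$ on $M$ satisfying (3) and (4).*

The exponent in [1] is, up to an arbitrarily small loss, $\frac{\alpha(q+1)}{\alpha(q+2)+d(q+1)}$. Replacing $\alpha$ by $\beta$ only requires Jackson kernels in place of Bernstein polynomials. Replacing $d$ by $k$ rests on Theorems 1 and 2. The resulting exponent equals that of [7] for Gaussian SVMs with tuned width and regularization.

The same reasoning applies to regression. By Corollary 1 and [23, Theorem 11.3], truncated polynomial least squares estimates a $C^b$ regression function on $M$ at the optimal rate $m^{-2b/(2b+k)}$, up to logarithms.

## V. Conclusion

On a generic analytic manifold, the apparently redundant polynomial features raise the resolution from $1/s$ to nearly $s^{-d/k}$. This gain offsets their sample error, so FPC learns at nearly the optimal rate of the intrinsic dimension.

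The results have three limitations. Genericity refers to the deformations (2), and manifolds of finite smoothness are not covered. The logarithmic factors are not optimized. Finally, the theorems concern exact minimizers and data lying exactly on $M$. Since the approximants have exponentially large coefficients, they give no guarantee for fixed-precision solvers or for noisy inputs.

## Appendix A. Proof of Theorem 1

We write $z\cdot w=\sum z_iw_i$ and $\langle x\rangle=(1+|x|^2)^{1/2}$, and abbreviate plurisubharmonic to psh. Constants $c,C$ may depend on $M_0,\gamma,L,\varepsilon$. The exponents $A_1,A_2$ depend only on $d$ and $L$.

The manifold $M_0$ is the set of real points of a conjugation-invariant complex submanifold $V$, of dimension $k$, of a neighborhood of $M_0$ in $\mathbb C^d$. On $V$, the function $|\operatorname{Im}z|^2$ vanishes along $M_0$ and has positive definite transversal Hessian there. After shrinking $V$, choose $\gamma_0$ so that $V\cap\{|\operatorname{Im}z|\le2\gamma_0\}$ is compact and contains no critical point of this function outside $M_0$. Dilations preserve degrees, so we may assume $\gamma=1$. Define

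$$h(z)=1-|\operatorname{Im}z|^2,\qquad\Omega=\{z\in V:h(z)>0\},\qquad Q(z,w)=1+\tfrac14(z-\bar w)\cdot(z-\bar w).$$

Direct expansion gives

$$\begin{aligned}Q(z,w)&=h(w)+i\operatorname{Im}w\cdot(z-w)+\tfrac14(z-w)\cdot(z-w),\\ \operatorname{Re}Q(z,w)&=\tfrac12\big(h(z)+h(w)\big)+\tfrac14|z-w|^2.\end{aligned}\tag{5}$$

Thus $Q^{-L}=\Gamma(L)^{-1}\int_0^\infty t^{L-1}e^{-tQ}dt$ is a positive definite kernel on the tube $\{h>0\}$, holomorphic in $(z,\bar w)$. Expanding $G_i$ in an orthonormal basis of its reproducing kernel space shows that $G_i$ almost surely extends holomorphically to the tube, with

$$G_i(\bar z)=\overline{G_i(z)},\qquad\mathbf E\,G_i(z)\overline{G_i(w)}=Q(z,w)^{-L}.$$

In particular, $\mathbf E|G_i(z)|^2=h(z)^{-L}$.

Put $\kappa(z,w)=|z-w|^2+|\operatorname{Im}z\cdot(z-w)|$. This is a quasi-metric:

$$\kappa(w,z)\le2\kappa(z,w),\qquad\kappa(z,w')\le3\kappa(z,w)+3\kappa(w,w').$$

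Call $z,w\in\Omega$ *$T$-close* if

$$h(z)+h(w)+\kappa(z,w)+\kappa(w,z)\le T\min\{h(z),h(w)\}.$$

By (5), the left side is at most $18|Q(z,w)|$, and $\max\{h(z),h(w)\}\le2|Q(z,w)|$. Hence points that are not $T$-close are weakly correlated:

$$\big(h(z)h(w)\big)^{L/2}|Q(z,w)|^{-L}\le(36/T)^{L/2}. \tag{6}$$

Call $(p_1,\dots,p_j)$ *$T$-separated* if no two of the $2j$ points $p_i,\bar p_i$ are $T$-close. Since $\kappa(p,\bar p)\ge4(1-h(p))$, a point that is $T$-close to its conjugate has $h(p)\ge1/T$.

Near $p\in\Omega$, the manifold $V$ is a graph over $T_pV$. Write this chart as $\Gamma_p(\zeta)=p+\zeta+O(|\zeta|^2)$. By compactness, its radius and bounds are uniform in $p$. For a small constant $c_1$ and $0<\theta\le2$, define

$$U_p(\theta)=\Gamma_p\Big\{\zeta\in T_pV:\ \frac{|\zeta|^2}{h(p)}+\frac{|\operatorname{Im}p\cdot\zeta|^2}{h(p)^2}<c_1^2\theta^2\Big\}.$$

These sets are biholomorphic images of concentric balls. We call $U_p(1)$ the *cell* centered at $p$. Let $\mu$ be $h^{-k-1}$ times the volume measure of $\Omega$.

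**Lemma 1.** *(a) On $U_p(2)$ we have $h(p)/2\le h\le2h(p)$. On $U_p(\theta)$ we have $\kappa(p,\cdot)\le C\theta h(p)$. Moreover, $\mu(U_p(\theta))\ge c\theta^{2k}$.*

*(b) $\mu\{t/2<h\le t\}\le Ct^{-k}$ for $0<t\le1$.*

*(c) A set $Y\subset\Omega$ is covered by $Ct^{-k}$ cells centered in $Y$ if $h\ge t$ on $Y$. It is covered by $CT^{2k+2}$ such cells if all its points are $T$-close to one point.*

*Proof.* We have $|h(w)-h(p)|\le2\kappa(p,w)$ and

$$\kappa(p,\Gamma_p(\zeta))\asymp|\zeta|^2+|\operatorname{Im}p\cdot\zeta|. \tag{7}$$

The ellipsoid defining $U_p(\theta)$ has $k-1$ complex semi-axes of length at least $c\theta h(p)^{1/2}$ and one of length at least $c\theta h(p)$. This proves (a). Since $h$ has no critical point near $\partial\Omega$, the set $\{0<h\le t\}$ has volume at most $Ct$, which gives (b).

For (c), fix a small constant $\theta_0$ and take a maximal family $p_i\in Y$ with disjoint sets $U_{p_i}(\theta_0)$. For each $p\in Y$, the set $U_p(\theta_0)$ meets one of them. Then $\kappa(p_i,p)\le C\theta_0h(p_i)$ by (a), and $p\in U_{p_i}(1)$ by (7). Each of the disjoint sets has $\mu$-measure at least $c$, so (b) gives the first count.

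For the second count, we use that $\{w\in\Omega:\kappa(z,w)\le t\}$ has volume at most $Ct^{k+1}$ whenever $t\ge h(z)$. This is trivial for $t\ge c$. For smaller $t$ it follows from (7), because the functional $\zeta\mapsto\operatorname{Im}z\cdot\zeta$, which determines $dh$, has norm bounded below on $T_zV$. Now the disjoint sets consist of points $CT$-close to one point $z$. Their union has volume at most $C(Th(z))^{k+1}$, and $h\ge h(z)/(CT)$ on it. Its $\mu$-measure is thus at most $CT^{2k+2}$. ∎

Set $a(z)=h(z)^{-L/2}\log(e/h(z))$, and let $\mathcal A_B$ be the event that $|g|\le Ba$ on $\Omega$.

**Lemma 2.** *Almost surely, $\mathcal A_B$ holds for some integer $B\ge1$. Furthermore, let $T_j=C_0j^{2/L}$ with $C_0$ large, and fix $x\in\mathbb C^d$, $\varrho>0$ and $0<t\le1$. The probability that $\mathcal A_B$ holds and some $T_j$-separated $(p_1,\dots,p_j)$ satisfies*

$$h(p_i)\le t,\qquad|g(p_i)-x|\le\varrho\le a(p_i)\qquad(1\le i\le j)$$

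*is at most*

$$\Big(C_B\,\varrho^{2(d-k)}\,t^{L(d-k)-k}\log^{2k}(e/t)\Big)^j. \tag{8}$$

*Proof.* For small $c$, the psh function $\exp(ch(p)^L|G|^2)$ has bounded expectation at each point of $U_p(2)$. By the sub-mean inequality, its supremum over $U_p(1)$ also has bounded expectation. Hence

$$\mathbf P\big[\|G\|_{U_p(1)}>a(p)\big]\le Ce^{-c\log^2(e/h(p))}.$$

Cover each dyadic layer of $h$ using Lemma 1(c). The Borel–Cantelli lemma gives the first claim.

For the second, let $T=36(4j)^{2/L}$ and let $(z_i)$ be $T$-separated. By (6), the $2j$ variables $h(z_i)^{L/2}G_1(z_i)$ and $h(z_i)^{L/2}G_1(\bar z_i)$ have Hermitian covariance at least $I/2$. So the real and imaginary parts of the first $j$ variables have covariance at least $I/4$, and joint density at most one. Since the components of $G$ are independent,

$$\mathbf P\big[|g(z_i)-x|\le2\varrho\text{ for all }i\big]\le\prod_i\big(C\varrho\,h(z_i)^{L/2}\big)^{2d}. \tag{9}$$

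Consider

$$Z=\int\prod_{i=1}^j\Big(\frac{a(z_i)}{\varrho}\Big)^{2k}\mathbf 1\{|g(z_i)-x|\le2\varrho\}\,d\mu(z_i),$$

where the integral is over $T$-separated tuples with all $h(z_i)\le2t$. By (9), Lemma 1(b) and $L(d-k)>k$, the expectation $\mathbf EZ$ has a bound of the form (8).

On the event in the lemma, the Schwarz lemma gives $|g-x|\le2\varrho$ on $U_{p_i}(\theta_i)$, where $\theta_i=c_B\varrho/a(p_i)\le1$. For large $C_0$, every tuple in the product of these sets is $T$-separated, by Lemma 1(a) and the quasi-triangle inequality. Lemma 1(a) then gives $Z\ge(c_B')^j$, and Markov's inequality finishes the proof. ∎

For $\nu=2,4,8,\dots$, define

$$\ell=\log\nu,\qquad E=\nu^{d/k},\qquad\sigma=\nu^{L(d-k)/(2k)},\qquad r^{-2}=\nu\ell^{4d+1},$$

$$\Theta(x,z)=\frac{|x-g(z)|^2}{r^2\langle x\rangle^2}+e^{-Eh(z)},\qquad(x,z)\in\mathbb C^d\times\Omega.$$

The function $-h$ is psh, and the logarithm of a sum of exponentials of psh functions is psh. So $\log(\langle x\rangle^2\Theta)$ is smooth and jointly psh in $(x,z)$.

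**Lemma 3.** *Almost surely, for all large $\nu$ and all $|x|\le3\sigma$, the set $Y_x=\{z\in\Omega:\Theta(x,z)<9\}$ satisfies*

$$\sigma^{-C}\le h\le\big(\ell^2/\langle x\rangle\big)^{2/L}\ \text{ on }Y_x,\qquad\int_{Y_x}(i\partial\bar\partial_z\Theta)^k\le\ell^{A_1}. \tag{10}$$

*Proof.* Fix $B$, work on $\mathcal A_B$, and let constants depend on $B$. Write

$$R=\langle x\rangle,\qquad t_R=\min\{1,(\ell^2/R)^{2/L}\},\qquad Y_x'=\{z\in\Omega:|g(z)-x|\le4rR\}.$$

Note that $Y_x\subset Y_x'$.

First apply Lemma 2 with $j=1$, center $0$, radius $5\sigma$ and $t=\sigma^{-C}$. For large $C$, the separation and radius conditions hold automatically, and the probability is at most $1/\sigma$. By Borel–Cantelli, $|g|\le5\sigma$ eventually implies $h\ge\sigma^{-C}$. In particular, this bound holds on $Y'_x$.

Next, every $p\in Y_x'$ satisfies $h(p)\le t_R$ and $4rR\le a(p)$ when $\nu$ is large. This is clear if $R\le\ell^2$. Otherwise $Ba(p)\ge|g(p)|\ge R/2$, whereas $h(p)>t_R$ would give $a(p)\le CR/\ell$. This proves the first part of (10).

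Now apply Lemma 2 with $j=\lceil\ell\rceil$, $\varrho=4rR$ and $t=t_R$. The base of the power in (8) is at most

$$Cr^{2(d-k)}R^{2k/L}\ell^{4d}\le C(r^2\nu)^{d-k}\ell^{4d}\le C/\ell.$$

Take an $(r/2)$-net of $\{|x|\le3\sigma\}$ with $\nu^{O(1)}$ points. Since $\nu^{O(1)}(C/\ell)^\ell$ is summable, eventually no net point $x'$ has a $T_j$-separated $j$-tuple in $Y'_{x'}$. Each $Y_x$ is contained in one of these sets $Y'_{x'}$.

Choose a maximal $T_j$-separated tuple in $Y'_{x'}$. Every point of $Y'_{x'}$ is $T_j$-close to a member of the tuple, to the conjugate of a member, or to its own conjugate. By Lemma 1(c), $Y'_{x'}$ is therefore covered by $CjT_j^{2k+2}$ cells centered in it.

For each such center $p$, the psh function $v=\log(1+\Theta(x,\cdot))$ satisfies $0\le v\le C\ell$ on $U_p(2)$. The Chern–Levine–Nirenberg inequality [16, Ch. III] bounds $\int(i\partial\bar\partial v)^k$ over a ball by $C_k\sup|v|^k$, with the supremum taken over the doubled ball. So $\int_{U_p(1)}(i\partial\bar\partial v)^k\le C\ell^k$. Finally, $\log\Theta(x,\cdot)$ is psh, which implies

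$$i\partial\bar\partial v\ge(1+\Theta)^{-2}\,i\partial\bar\partial_z\Theta.$$

Summing over the cells proves the second part of (10). ∎

From now on, fix a realization for which Lemma 3 holds and $g$ embeds $M_0$. Constants may depend on this realization. Write $\phi=\log\langle x\rangle^2$.

**Lemma 4.** *Let $S=\nu\ell^{A_2}$ with $A_2$ large. For all large $\nu$ there is a smooth function $\psi\le0$ on $\{|x|<3\sigma\}$ such that:*

*(a) $\psi+S(1+\phi)^2$ is psh;*

*(b) $\psi>-S$ for $|x|\ge\sigma$;*

*(c) $\psi(x)\le-c_2E$ if $\operatorname{dist}(x,M)\le r_0:=re^{-E/4}/4$, where $c_2>0$ is independent of $\nu$.*

*Proof.* Fix a smooth nondecreasing function $\chi$ with $\chi(t)=t-1$ for $t\le0$ and $\chi(t)=0$ for $t\ge2$. Put

$$W=\langle x\rangle^2\Theta,\qquad\lambda=\log\Theta=\log W-\phi,\qquad\omega=i\partial\bar\partial\log W\ge0,$$

and define $\psi$ by integration over the fibers:

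$$\psi(x)=\int_{\{x\}\times\Omega}\chi(\lambda)\,\omega^k.$$

By (10), the integrand is supported in a fixed compact subset of $\Omega$. So $\psi$ is smooth and nonpositive. For fixed $x$ and $0<t\le9$, Stokes' theorem gives

$$\int_{\Theta<t}\omega^k=t^{-k}\int_{\Theta<t}(i\partial\bar\partial_z\Theta)^k. \tag{11}$$

Indeed, for regular values $t$ both sides reduce to the same integral over $\{\Theta=t\}$, and the other values follow by a limit from below. In particular, $\int_{\lambda<2}\omega^k\le\ell^{A_1}$.

(a) Introduce the nonnegative forms

$$\omega_0=\frac{i\partial\bar\partial|x|^2}{\langle x\rangle^2}=i\partial\bar\partial\phi+i\partial\phi\wedge\bar\partial\phi,\qquad\omega_1=\frac{i\partial\bar\partial W}{W}=\omega+i\partial\log W\wedge\bar\partial\log W.$$

Since $i\partial\lambda\wedge\bar\partial\lambda\le2\omega_0+2\omega_1$ and $\chi'\ge0$,

$$i\partial\bar\partial\chi(\lambda)=\chi'(\lambda)(\omega-i\partial\bar\partial\phi)+\chi''(\lambda)\,i\partial\lambda\wedge\bar\partial\lambda\ \ge\ -C\mathbf 1_{\lambda<2}\,\omega_0-C\mathbf 1_{0<\lambda<2}\,\omega_1.$$

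Fiber integration commutes with $\partial\bar\partial$, the form $\omega$ is closed, and $0\le\omega\le\omega_1$. Hence

$$i\partial\bar\partial\psi\ge-C\ell^{A_1}\omega_0-C\int_{0<\lambda<2}\omega_1^{k+1}.$$

Restrict $x$ to a complex line. The determinant of a positive semidefinite block matrix is at most the product of the determinants of its diagonal blocks. Where $\lambda>0$, the $x$-block of $\omega_1$ is at most $2r^{-2}\omega_0$, and its $z$-block is at most $i\partial\bar\partial_z\Theta$. So (10) yields

$$i\partial\bar\partial\psi\ge-Cr^{-2}\ell^{A_1}\omega_0.$$

As $i\partial\bar\partial(1+\phi)^2\ge2\omega_0$, part (a) follows.

(b) For $|x|\ge\sigma$, (10) gives $\lambda\ge-Eh\ge-\nu\ell^{4/L}$ on $Y_x$. Thus $\psi\ge-(1+\nu\ell^{4/L})\ell^{A_1}>-S$.

(c) Let $|x-g(z_0)|\le r_0$ with $z_0\in M_0$, and set $t=e^{-E/2}$. For $z\in\Omega$ with $|z-z_0|\le cr_0$, we have $|x-g(z)|\le2r_0$ and $h(z)\ge3/4$. So $\Theta\le t/4+e^{-3E/4}<t$ there.

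The differential of $g$ is injective on the tangent spaces of $M_0$, hence on their complexifications. On the same small ball we therefore have $i\partial\bar\partial_z\Theta\ge cr^{-2}i\partial\bar\partial|z|^2$. By (11),

$$\int_{\Theta<t}\omega^k\ge ct^{-k}(r_0/r)^{2k}=16^{-k}c.$$

Since $\chi(\lambda)\le-E/2$ on $\{\Theta<t\}$ and $\chi\le0$ elsewhere, part (c) follows. ∎

*Proof of Theorem 1.* Given a large $s$, take the largest $\nu$ with $\nu\ell^{A_2+3}\le s$. For a suitable $A=A(d,L)$, the degree $N$ in the theorem satisfies $N\le E/\ell^2$. Set

$$u_0=\frac{d+4}{c_2}\big(\psi+S(1+\phi)^2\big).$$

By Lemma 4, $u_0$ is psh and $0<u_0\le CS\ell^2<s$ on the shell $\sigma\le|x|\le2\sigma$. Since $S=o(E)$, we also have $u_0\le-(d+3)E$ within distance $r_0$ of $M$. The function

$$u=\begin{cases}u_0,&|x|\le\sigma,\\ \max\{u_0,\ s\log(|x|^2/\sigma^2)\},&\sigma\le|x|\le2\sigma,\\ s\log(|x|^2/\sigma^2),&|x|\ge2\sigma\end{cases}$$

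is therefore psh on $\mathbb C^d$ and positive on the shell.

Let $p\in\mathcal P_N^d$ with $\|p\|_X\le1$. The Chebyshev growth bound in each variable gives $|p|\le e^{CN\ell}\le e^{E/2}$ for $|x|\le2\sigma$. Take a smooth cutoff $\vartheta$ with bounded gradient, equal to one for $|x|\le\sigma$ and zero for $|x|\ge2\sigma$.

Hörmander's theorem [14, Theorem 4.4.2] states that for a psh $u$ on $\mathbb C^d$ and a $\bar\partial$-closed $(0,1)$-form $F$, there is $v$ with $\bar\partial v=F$ and $\int|v|^2e^{-u}\langle x\rangle^{-4}\le\int|F|^2e^{-u}$, provided the last integral is finite. With $F=p\,\bar\partial\vartheta$, this gives

$$\int_{\mathbb C^d}|v|^2e^{-u}\langle x\rangle^{-4}\le C\sigma^{2d}e^{E}. \tag{12}$$

The function $P=\vartheta p-v$ is entire, and (12) implies $\int_{|x|\ge2\sigma}|P|^2|x|^{-2s-4}<\infty$. So $P$ is a polynomial of degree less than $s+2-d\le s$.

In $\{|x|<\sigma\}$, the function $v=p-P$ is holomorphic. For $x_0\in M$, apply the sub-mean inequality on the ball of radius $r_0$ about $x_0$. With (12), we obtain for large $s$

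$$|p(x_0)-P(x_0)|^2\le Cr_0^{-2d}e^{-(d+3)E}\sigma^{2d}e^E=C'(\sigma/r)^{2d}e^{-(d/2+2)E}\le e^{-2N}.$$

Replacing the coefficients of $P$ by their real parts completes the proof. ∎

## Appendix B. Proof of Theorem 2

We use two standard facts about a polynomial $F$ of degree $J\ge1$. Its norm $\|F\|_X$ and its largest coefficient agree up to a factor $e^{CJ}$. Also, $|F|\ge e^{-CJ}\|F\|_X$ on at least half of $X$, by the Remez inequality of Brudnyi and Ganzburg [24].

For a signed measure $\mu$ on $M$, put $F_\mu(\eta)=\int K(\eta,x)\,d\mu(x)$. Let $E=C_1N$ in case (a) and $E=C_1N\log N$ in case (b), with $C_1$ large.

**Lemma 5.** *Suppose that $\mu$ has total variation one and $\int p\,d\mu>e^{-N}$ for some $p\in\mathcal P_N^d$ with $\|p\|_X\le1$. If $N$ is large, then $|F_\mu|\ge3e^{-E}$ on at least half of $X$.*

*Proof.* In case (a), some moment of $\mu$ of order at most $N$ has modulus at least $e^{-CN}$. The coefficients of $F_\mu$ are these moments multiplied by positive integers. The two facts give the claim.

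In case (b), put $d\mu'=e^{-|x|^2/w^2}d\mu$. In $\int pe^{|x|^2/w^2}d\mu'>e^{-N}$, replace the exponential by its Taylor polynomial of degree $2N$. The error is at most $C^N/N!$, so some moment of $\mu'$ of order at most $3N$ has modulus at least $e^{-CN}$. Hence

$$e^{|\eta|^2/w^2}F_\mu(\eta)=\int e^{2\eta\cdot x/w^2}d\mu'(x)$$

has a Taylor coefficient of order at most $3N$ and modulus at least $e^{-4N\log N}$. Its Taylor polynomial of degree $6N$ therefore exceeds $e^{-5N\log N}$ in modulus on half of $X$. The remainder is at most $C^N/(6N)!$, which is smaller than half of that value. ∎

*Proof of Theorem 2.* Cover $M$ by finitely many images $\Gamma([-\frac12,\frac12]^k)$, where each $\Gamma$ is bounded and holomorphic on the unit polydisc. On that polydisc, $|K(\eta,\Gamma(t))|\le e^{CN}$ for $\eta\in X$. Truncate the Taylor series in $t$ at degree $CE$. Its coefficients, as functions of $\eta$, span a nonrandom space $\mathcal V$ of dimension at most $C'E^k$. Every $K(\cdot,x)$ with $x\in M$ is uniformly within $e^{-E}$ of $\mathcal V$. By convexity, so is every $F_\mu$ with $\mu$ of total variation one.

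The sets $\{v\ge2e^{-E}\}$, $v\in\mathcal V$, form a class of VC dimension at most $\dim\mathcal V$. By the $\epsilon$-net theorem [25], if $n\ge C\dim\mathcal V$, then with probability at least $1-e^{-cn}$ every such set of relative measure at least $1/4$ contains a center. Assume this event.

If $\mathcal H$ did not reproduce degree $N$, the Hahn–Banach theorem would give a measure $\mu$ as in Lemma 5 with $F_\mu(\eta_j)=0$ for all $j$. Choose $v\in\mathcal V$ within $e^{-E}$ of $F_\mu$. Then $|v(\eta_j)|\le e^{-E}$ for all $j$. Yet one of $\pm v$ is at least $2e^{-E}$ on a quarter of $X$, a contradiction. ∎

## Appendix C. Proof of Theorem 3

**Lemma 6.** *Let $M_+,M_-\subset X$ be disjoint and $b>0$. For each $N$ there is $p\in\mathcal P_N^d$ with $\|p\|_X\le1$ and*

$$|p(x)\mp1|\le C_b\big(N\operatorname{dist}(x,M_\mp)\big)^{-b},\qquad x\in M_\pm.$$

*Proof.* We may assume that $X=[-1,1]^d$ and that both sets are nonempty. Let $F=1$ where $\operatorname{dist}(\cdot,M_+)\le\operatorname{dist}(\cdot,M_-)$, and $F=-1$ elsewhere. Then $F=\pm1$ on the open ball of radius $\operatorname{dist}(x,M_\mp)/2$ about $x\in M_\pm$.

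A normalized power of the Fejér kernel gives an even trigonometric polynomial $J\ge0$ of degree at most $N/d$, with integral one and $\int_{t\le|u|\le\pi}J\le C_b(Nt)^{-b}$. With cosines taken coordinatewise, set

$$p(\cos\vartheta)=\int_{[-\pi,\pi]^d}F(\cos(\vartheta-u))\prod_iJ(u_i)\,du.$$

This defines $p\in\mathcal P_N^d$ with $\|p\|_X\le1$. The error bound follows from the tail bound on $J$, since the cosine is 1-Lipschitz. ∎

**Lemma 7.** *Suppose that $\mathcal H$ is independent of the sample, has dimension at most $n$, and reproduces degree $N$ on $M$. Under (3) and (4), with confidence $1-\delta$,*

$$\mathcal R(\operatorname{sgn}f_D)-\mathcal R(f_c)\le CN^{-\beta}+C\Big(\frac{n\log m+\log(2/\delta)}{m}\Big)^{\frac{q+1}{q+2}}.$$

*Proof.* Let $\pi f$ be the truncation of $f$ to $[-1,1]$. Its excess hinge loss is $e_f=y(f_c-\pi f)$, and

$$\mathbf Ee_f=\int|2\xi-1|\,|f_c-\pi f|\,d\rho_X\ge\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c).$$

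Take $p$ from Lemma 6 with $b>\beta$, and $f_0\in\mathcal H$ with $\|f_0-p\|_M\le e^{-N}$. Summing (4) over dyadic ranges of $\tau_x$ gives $\mathbf Ee_{f_0}\le CN^{-\beta}$.

Write $\mathbf E_m$ for the sample mean. Truncation never increases the hinge loss, and it changes $f_0$ on $M$ by at most $e^{-N}$. Thus

$$\mathbf E_me_{f_D}\le\mathbf E_me_{f_0}+e^{-N}. \tag{13}$$

Haussler's relative deviation bound [26] states the following for a $[0,2]$-valued class of pseudo-dimension at most $n$. If $0<\epsilon<1$ and $\epsilon^2\nu m\ge C(n\log m+\log(2/\delta))$, then with confidence $1-\delta/2$ all its members $e$ satisfy $|\mathbf E_me-\mathbf Ee|\le\epsilon(\nu+\mathbf E_me+\mathbf Ee)$.

The positive and negative parts of $e_f$ are pointwise monotone transforms of $f(x)$, so they form two such classes. Take $\nu=\epsilon^q$ and $\epsilon^{q+2}=C(n\log m+\log(2/\delta))/m$. We may assume $\epsilon\le1/2$, since otherwise the claim is trivial. By (3), $\mathbf E|e_f|\le\mathbf Ee_f/t+2c_qt^q$. Choosing $t=8\epsilon$ gives, for all $f\in\mathcal H$,

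$$|\mathbf E_me_f-\mathbf Ee_f|\le4\epsilon(\nu+\mathbf E|e_f|)\le\tfrac12\mathbf Ee_f+C\epsilon^{q+1}.$$

With (13), this yields $\mathbf Ee_{f_D}\le3\mathbf Ee_{f_0}+2e^{-N}+C\epsilon^{q+1}$. ∎

*Proof of Theorem 3.* In each setting, $\dim\mathcal H\le Cm^{k\theta^*}\log m$. By Theorem 1, or by Theorem 2 outside an event of probability $e^{-cn}$, the space $\mathcal H$ reproduces a degree $N\ge m^{\theta^*}/\log^Cm$. Apply Lemma 7 and the identity $(1-k\theta^*)\frac{q+1}{q+2}=\beta\theta^*$. ∎

## Appendix D. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The manifold contains a $(C/N)$-separated set $Z$ with $|Z|\ge cN^k$. For large $C$, Lemma 6 approximates each sign pattern on $Z$ within $1/2$ by some $p\in\mathcal P_N^d$ with $\|p\|_X\le1$. Since $e^{-N}<1/2$, the space $\mathcal H$ realizes every sign pattern on $Z$. Hence $\dim(\mathcal H|_M)\ge|Z|$. ∎

*Proof of Proposition 2.* We use the hypercube construction familiar from [27]. Let $t=m^{-\theta^*}$ and $u=t^{\beta/(q+1)}/2$. Fix $x_0\in M$, and choose $J\asymp t^{-k}$ points of $M$ that are $t$-separated and at distance at least $c$ from $x_0$. Give each of them mass $w=u^q/(2J)$ and $2\xi-1=\pm u$. Put the remaining mass at $x_0$ with $\xi(x_0)=1$, and set $\xi=1/2$ elsewhere.

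All $2^J$ distributions satisfy (3) and (4). For two that differ in one sign, the Kullback–Leibler divergence between the laws of the samples is at most $Cmwu^2\le C'$. Assouad's lemma gives expected excess error at least $cJwu\ge c'm^{-\beta\theta^*}$. ∎
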